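# The law of the sample covariance matrix determines the parent distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample tests for positive definite matrices are often applied to sample covariance matrices. We ask what such tests can reveal about the underlying vectors. The law of the sample covariance matrix of $n$ iid vectors is unchanged when the parent distribution is translated or reflected through a point. We prove that, for any single $n\ge3$ and any parent determined by its moments, nothing else is lost unless the parent is exactly normal on a subspace of codimension two. In dimension $d\ge3$, every nondegenerate bounded distribution is thus identified by the law of the covariance matrix of three observations. For symmetric parents the codimension drops to one, and we show that this exception does occur. We also reduce the converse of Wishart's theorem completely to dimension one: the sample covariance matrix is Wishart if and only if the parent is an affine image of $d$ independent variables, of which $d-1$ are normal and one has a chi-square sample variance.

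## 1. Introduction

Positive definite matrix data are frequently summaries. Each matrix is the covariance matrix of a block of vectors, and the vectors themselves are discarded. Equality of the laws of two such matrices can be tested with the empirical Laplace transforms of Lukić [12] or the Wishart kernel density estimators of Ouimet [15]. Some of the alternatives simulated in [15] compare covariance matrices of eight vectors drawn from normal, uniform and circular parents with the same population covariance, and the tests detect the differences. This raises a question about the null hypothesis itself. If two sample covariance matrices have the same law, how are their parents related?

The univariate normal case is a classical problem. Kagan, Linnik and Rao [10, p. 466] asked whether a chi-square law for the sample variance, at one sample size, forces normality. Ruben [16] proved this for $n=2$ and for symmetric parents. It also holds if two sample sizes are used [1, 17] or if the parent is infinitely divisible [5]. Vexler [18] gives multivariate characterizations under side conditions of the latter kind. Christoph, Prohorov and Ulyanov [3] study the recovery of a parent from the law of a quadratic form within the class of symmetric laws. The difficulty lies in the odd cumulants, which enter the moments of the sample variance only through products. In the free analogue, solved by Ejsmont and Lehner [4], they do not enter at all.

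More is known when more is observed. The joint law of all residuals of three observations gives the triple correlation of the parent, which determines a compactly supported law up to translation [19]. The covariance matrix retains the residuals only up to an unknown orthogonal transformation of the sample index. For $n=2$ the question becomes phase retrieval, where higher dimension gives generic uniqueness [8] but counterexamples exist in every dimension.

We show that three observations and three dimensions give a much stronger conclusion. Every parent that is determined by its moments and has no normal projection is identified among all distributions, up to translation and reflection. No symmetry, infinite divisibility or genericity is assumed, and only one sample size is used. We know of no earlier result of this kind. The corresponding univariate statement is false for every $n\ge3$.

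The proof writes the moments of the covariance matrix as Gaussian averages of cumulant series. Cayley's $\Omega$ operator [14] removes every term that involves a single observation. What remains is an equation of the type that gives the Beez–Killing rigidity of hypersurfaces [11], and it confines the leading discrepancy between two parents to a plane. The main work is a Newton polygon argument that passes from this leading term to cumulants of all orders.

Section 2 fixes the notation, Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendix A, and three algebraic lemmas are in Appendix B.

## 2. Definitions and notation

Fix $d\ge1$ and $n\ge3$. For iid vectors $X_1,\dots,X_n$ with law $P$ on $\mathbb R^d$, let $\mathcal L_n(P)$ be the law of
$$
\mathfrak S=\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top .
$$
No relation between $n$ and $d$ is imposed, so $\mathfrak S$ may be singular.

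Two laws are *equivalent* if one is the image of the other under $x\mapsto c+x$ or $x\mapsto c-x$. We call $P$ *identified* if every law $P'$ with $\mathcal L_n(P')=\mathcal L_n(P)$ is equivalent to $P$. We call $P$ *determinate* if all its moments are finite and no other law has the same moments. A finite exponential moment suffices for this.

The law $P$ is *symmetric* if $X-c$ and $c-X$ have the same law for some $c$. It is *normal on a subspace* $L$ if $t^\top X$ is normal, possibly degenerate, for every $t\in L$.

A *form* is a homogeneous polynomial. Let $\kappa_l(t)$ be the $l$th cumulant of $t^\top X$ divided by $l!$, and define the formal series $K=\sum_{l\ge3}\kappa_l$. Primes refer to $P'$.

The proofs use the following notation. Let $C=I_n-n^{-1}\mathbf 1\mathbf 1^\top$, and let $T_1,\dots,T_n$ be centered jointly normal vectors in $\mathbb R^d$ with $\mathsf{Cov}(T_i,T_l)=C_{il}\Theta$. In particular, $\sum_iT_i=0$. For polynomials $F(t_1,\dots,t_n)$ and $f(t)$, put
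$$
\langle F\rangle=\mathsf E\,F(T_1,\dots,T_n),\qquad \hat f=\sum_{i=1}^nf(t_i).
$$
The bracket is a polynomial in $\Theta$ and vanishes for odd $F$. Both operations extend termwise to formal series.

The *multidegree* of a monomial in $t_1,\dots,t_n$ lists its degree in each of the $d$ coordinates, summed over $i$. Rescaling the coordinates shows that an identity $\langle F\rangle=0$ holds in each multidegree separately. Such an identity is also preserved by linear changes of coordinates and by restriction to subspaces of $\mathbb R^d$.

## 3. Main results

The first theorem says that identification can fail only for parents that are exactly normal in all but two dimensions.

**Theorem 1** (Identification of the parent). *Let $n\ge3$ and let $P$ be determinate. Suppose that $\mathcal L_n(P')=\mathcal L_n(P)$ for a law $P'$ that is not equivalent to $P$. Then $P$ and $P'$ are both normal on a common subspace of dimension at least $d-2$. If $P$ is symmetric, the subspace can be taken of dimension $d-1$.*

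The exceptional case is easy to exclude in applications.

**Corollary 2.** *Let $n\ge3$ and let $P$ be determinate with nonsingular covariance matrix. Assume that $d\ge3$, or that $d=2$ and $P$ is symmetric. If no nonzero linear combination of the coordinates is normal, then $P$ is identified. This applies whenever $P$ is bounded, or discrete, or an invertible affine image of independent non-normal variables.*

The last case uses Cramér's theorem that independent summands of a normal variable are normal. The next proposition shows that Theorem 1 needs an exceptional class, and that its conclusion for symmetric parents cannot be replaced by unconditional identification.

**Proposition 3.** *For every $n\ge3$ there are inequivalent laws $P_1,P_1'$ on $\mathbb R$, with finite exponential moments and with $P_1$ symmetric, such that for every $d\ge1$,*
$$
\mathcal L_n\{P_1\otimes\mathcal N(0,I_{d-1})\}=\mathcal L_n\{P_1'\otimes\mathcal N(0,I_{d-1})\}.
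$$

The normal law belongs to the exceptional class. Its competitors can be described exactly, with no assumption on them.

**Theorem 4** (Parents of the Wishart law). *Let $n\ge3$ and let $\Sigma$ be positive definite. A law $P$ on $\mathbb R^d$ satisfies $\mathcal L_n(P)=\mathrm{Wishart}_d(n-1,\Sigma)$ if and only if it is the law of*
$$
c+M(\xi,Z_2,\dots,Z_d)^\top,\qquad MM^\top=\Sigma,
$$
*where $\xi,Z_2,\dots,Z_d$ are independent, the $Z_i$ are standard normal, and $n$ independent copies of $\xi$ satisfy $\sum_i(\xi_i-\bar\xi)^2\sim\chi^2_{n-1}$.*

**Remark 1.** At each sample size, the problem of Kagan, Linnik and Rao therefore has the same answer in every dimension. Theorem 4 neither uses nor decides the univariate problem, but it has unconditional consequences. For example, if an $n\times d$ data matrix with $d\ge2$ has iid entries and a Wishart sample covariance matrix, then the entries are normal.

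The last theorem gives conditions on cumulants of low order. Its first part needs only finitely many moments. Its second part treats asymmetric parents in the plane, about which Theorem 1 is silent.

**Theorem 5** (Identification from low-order cumulants). *Let $n\ge3$.*

*(i) Suppose that $P$ has finite moments of order $2r$, where $r\ge3$, and that its $d\times d^2$ matrix of third central moments has rank at least three. If the moments of $\mathcal L_n(P)$ and $\mathcal L_n(P')$ agree up to order $r$, then, after possibly reflecting $P'$, the central moments of $P$ and $P'$ agree up to order $2r-2$.*

*(ii) Let $d=2$. Fix a cubic form $\kappa_3$ with nonzero discriminant and any quartic form $\kappa_4$. For Lebesgue-almost every quintic form $\kappa_5$, every determinate law with these three cumulant forms is identified.*

**Remark 2.** Both hypotheses of Theorem 1 are needed. For $n=2$, let $A$ and $B$ be independent bounded vectors with nonzero third cumulants. Then $A+B$ and $A-B$ have inequivalent laws and the same $\mathcal L_2$.

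For determinacy we use a construction familiar from higher-order autocorrelations [9]. Let $f$ be a symmetric Schwartz density whose characteristic function is supported in the unit ball, and let $|v|>n$. The densities $f(x)\{1\pm\cos(v^\top x)\}$ are inequivalent, have all moments, and have no normal projection. Their characteristic functions $\varphi_\pm$ give the same product $\prod_i\varphi_\pm(t_i)$ on $\sum_it_i=0$, because the bands around $v$ and $-v$ must occur equally often. Hence they have the same $\mathcal L_n$.

**Remark 3.** Suppose that two samples of covariance matrices are built from blocks of the same size $n\ge3$, and that one parent satisfies Corollary 2. Equality of the two matrix laws is then the same hypothesis as equivalence of the parents. Any test that is consistent against distinct matrix laws is consistent against inequivalent parents. Conditions for consistency of the Wishart kernel test are discussed in [15, Remark 5]. The uniform and circular parents used in [15] are covered by Corollary 2.

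## 4. Conclusion and outlook

Replacing blocks of three or more vectors by their covariance matrices loses the location and one global sign. For a determinate parent in dimension at least three, it loses nothing else unless the parent has an exactly normal marginal of codimension two.

Two structural questions remain. Our examples are normal on a hyperplane, and we do not know whether codimension two is ever needed. Theorem 1 excludes this for symmetric parents, and Theorem 5(ii) excludes it for generic planar parents. We also do not know whether the normal marginal must always split off as an independent factor, as it does in Theorem 4. On the statistical side, it would be useful to find the rates at which the parent can be estimated from covariance matrices.

## Appendix A. Proofs

The operator $\Omega$, the transvectants $(f_1,f_2)_m$ and the constants $\gamma_{a,b}$ are defined at the start of Appendix B.

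### A.1. Proof of Theorem 1

Steps 1 and 2 derive an identity between the cumulant series and locate its leading term. Steps 3–5 study the first terms that involve further variables, which settles all but one case. Steps 6 and 7 settle that case.

**Step 1: the cumulant identity.** Since $|X_1-X_2|^2\le2\operatorname{tr}\mathfrak S$, the law $P'$ has all moments. The two laws have the same covariance matrix $\Sigma=\mathsf E\,\mathfrak S/(n-1)$. Take the $T_i$ independent of the sample. Given the sample, $\sum_iT_i^\top X_i$ is centered normal with variance $\operatorname{tr}(\Theta\mathfrak S)$. Thus, as formal series in $\Theta$,
$$
\mathsf E\exp\{\operatorname{tr}(\Theta\mathfrak S)/2\}=\Big\langle\exp\Big(\tfrac12\sum_it_i^\top\Sigma t_i+\hat K\Big)\Big\rangle .
$$
By Lemma 6(a), $\langle e^{\hat K}-e^{\hat K'}\rangle=0$. Write
$$
K=g+h+\sigma+\delta,\qquad K'=g-h+\sigma-\delta,
$$
with $g,h$ even and $\sigma,\delta$ odd. Taking the even part of $e^{\hat K}-e^{\hat K'}$ gives
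$$
\big\langle e^{\hat g}\big(\sinh\hat h\,\cosh\hat\sigma\,\cosh\hat\delta+\cosh\hat h\,\sinh\hat\sigma\,\sinh\hat\delta\big)\big\rangle=0. \tag{A.1}
$$

**Step 2: the leading term.** Let $j$ and $k$ be the lowest degrees occurring in $\sigma$ and $\delta$, with the value $\infty$ for a zero series. Reflecting $P'$ exchanges $\sigma$ and $\delta$, so we may assume $j\le k$.

The series $h$ has no term of degree less than $j+k$. Otherwise its lowest form $f$ would satisfy $\langle\hat f\rangle=0$ by (A.1), contrary to Lemma 6(b). If $k=\infty$, then $h=\delta=0$, and determinacy makes the laws equivalent. Hence $j$ and $k$ are odd integers, both at least three.

Let $\sigma_*,\delta_*,h_*$ be the parts of degrees $j,k,j+k$, respectively. In degree $j+k$, (A.1) reads
$$
\langle U\rangle=0,\qquad U=\hat h_*+\hat\sigma_*\hat\delta_*. \tag{A.2}
$$
Evaluation at $\Theta=vv^\top$ shows that $h_*$ is a constant multiple of $\sigma_*\delta_*$. Lemma 6(c) gives $(\sigma_*,\delta_*)_2=0$ for all directions. By Lemma 7, there are linear coordinates $t=(x,z)$ in which the three leading forms depend only on $x$, and one of the following holds.

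* *Line case:* $x$ is scalar, $\sigma_*=ax^j$ and $\delta_*=bx^k$, with $ab\ne0$.
* *Plane case:* $x\in\mathbb R^2$, and at least one of the Hessians $\nabla^2\sigma_*$ and $\nabla^2\delta_*$ is generically nonsingular.

If $P$ is symmetric, then $\delta=-\sigma$, and Lemma 7 gives the line case.

**Step 3: types and weights.** If $n=3$, then $\sum_iy_i^4=\frac12(\sum_iy_i^2)^2$ whenever $\sum_iy_i=0$. Fourth powers of linear forms span the quartic forms, so Lemma 6(a) allows us to delete the quartic part of $g$ from (A.1). We do so when $n=3$.

It now suffices to show that $g,h,\sigma,\delta$ vanish on a subspace $L$ of the stated dimension. Indeed, $K$ and $K'$ are then polynomials on $L$. By Marcinkiewicz's theorem [13], a variable whose moment generating function is the exponential of a polynomial is normal.

Say that a monomial of $\sigma$, $\delta$, $h$ or $g$ has *type* $\mu=(s,\beta)$ if its $z$-part is $z^\beta$ and its degree in $x$ is, respectively,
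$$
j-s,\qquad k-s,\qquad j+k-s,\qquad -s.
$$
The leading forms have type $(0,0)$. For every other type that occurs, $|\beta|-s$ is even and at least two. Call such a type *critical* if $s\ge0$. Thus critical types satisfy
$$
0\le s\le\min(|\beta|-2,\ j+k).
$$
Every monomial free of $x$ is critical. If there are no critical types, we can therefore take $L=\{x=0\}$.

Suppose that critical types exist, and fix an irrational $\tau\in(0,1/2)$. Give each coordinate of $x$ weight one, and give the coordinates of $z$ positive weights $\theta$. The *excess* of $(s,\beta)$ is $\theta\cdot\beta-s$. Call $\theta$ *admissible* if the least excess of a critical type is $\tau$, and call the types attaining it *initial*. Admissible weights exist: give every coordinate of $z$ the weight $\max(s+\tau)/|\beta|$, where the maximum over critical types is attained because $s$ is bounded.

For admissible weights, types that are neither leading nor critical have excess at least one. Consequently, in weights up to $j+k+2\tau$, equation (A.1) coincides with
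$$
\langle e^{\hat g}(\hat h+\hat\sigma\hat\delta)\rangle=0, \tag{A.3}
$$
and only leading and critical terms contribute.

**Step 4: the linear relation.** Let $\mu=(s,\beta)$ be initial and put $p=|\beta|$. Denote the terms of this type by $\sigma_\mu(x)z^\beta$, $\delta_\mu(x)z^\beta$, $h_\mu(x)z^\beta$ and $g_\mu z^\beta$. The constant $g_\mu$ is zero unless $s=0$. Set
$$
W_i^\mu=h_\mu(x_i)+\sigma_\mu(x_i)\hat\delta_*+\delta_\mu(x_i)\hat\sigma_*+g_\mu U .
$$
A product of two nonleading terms has excess at least $2\tau$. Hence (A.3) and exchangeability give $\langle z_1^\beta W_1^\mu\rangle=0$.

Let $G\sim\mathcal N(0,C)$ be independent of the $x_i$, and choose $\Theta$ so that every coordinate of $z_i$ equals $\lambda^\top x_i+G_i$. Expanding in $\lambda$ gives $\langle(\lambda^\top x_1)^qW_1^\mu\rangle=0$ for $q\le p$ with $p-q$ even. When $p-q$ is odd, the same holds by parity. Therefore
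$$
\langle\pi(x_1)W_1^\mu\rangle=0\quad\text{for every polynomial }\pi\text{ of degree at most }p. \tag{A.4}
$$

Introduce an auxiliary scalar coordinate $y$. Put $q=p$ if $s>0$ and $q=2$ if $s=0$. Conditioning on the $x_i$ and using (A.4) gives $\langle\sum_iy_i^qW_i^\mu\rangle=0$ for every covariance matrix of $(x,y)$. The term containing $g_\mu$ drops out, since either $g_\mu=0$, or $q=2$ and Lemma 6(a) applies to (A.2). Thus
$$
\big\langle\widehat{y^qh_\mu}+\widehat{y^q\sigma_\mu}\,\hat\delta_*+\widehat{y^q\delta_\mu}\,\hat\sigma_*\big\rangle=0. \tag{A.5}
$$
Apply $\Omega$ with one direction along $y$ and the other in the $x$-space. By (B.2),
$$
\gamma'\,\sigma_\mu\nabla^2\delta_*+\gamma''\,\delta_\mu\nabla^2\sigma_*=0, \tag{A.6}
$$
where $\gamma'=\gamma_{j-s+q-2,\,k-2}<0$ and $\gamma''=\gamma_{k-s+q-2,\,j-2}<0$.

We claim that $\sigma_\mu$ and $\delta_\mu$ are both nonzero. By (A.6), if one vanishes then so does the other. In that event (A.5) gives $h_\mu=0$, so $g_\mu\neq0$ and $s=0$. It follows that $p\ge4$, and that $p\ge6$ if $n=3$. Restrict $x$ to a line on which $\sigma_*\delta_*$ does not vanish. Then (A.4) contradicts Lemma 8, which proves the claim.

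**Step 5: the plane case and the symmetric case.** In the plane case, (A.6) makes the two Hessians proportional, with a nonzero factor, at generic points. The identity $(\sigma_*,\delta_*)_2=0$ then makes both singular, a contradiction. So there are no critical types, and $L=\{x=0\}$ has dimension $d-2$.

If $P$ is symmetric, then $\delta=-\sigma$, and (A.6) becomes $(\gamma'+\gamma'')\sigma_\mu\nabla^2\sigma_*=0$. This is again a contradiction. So there are no critical types, and $L=\{x=0\}$ has dimension $d-1$.

**Step 6: the quadratic relation in the line case.** By Step 4, every initial type satisfies
$$
\sigma_\mu=aA_\mu x^{j-s},\qquad \delta_\mu=-c_{s,p}\,bA_\mu x^{k-s},\qquad A_\mu\ne0,\quad c_{s,p}>0 .
$$
Take one multidegree of weight $j+k+2\tau$ in (A.3), and apply $\Omega$ with both directions in the $z$-space. By Lemma 6(c), this annihilates every term in which only one $z_i$ occurs. The other terms are products of two initial terms at distinct indices. By exchangeability, they contribute $n(n-1)$ times the bracket of
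$$
\sum_{\mu,\nu}z_1^{\beta}z_2^{\beta'}\Big\{\sigma_\mu(x_1)\delta_\nu(x_2)+g_\mu\big(W_2^\nu-\tfrac12g_\nu U\big)\Big\}. \tag{A.7}
$$
Here $\mu=(s,\beta)$ and $\nu=(s',\beta')$ run over ordered pairs of initial types with a prescribed sum. Write $p=|\beta|$ and $p'=|\beta'|$.

After applying $\Omega$, choose $\Theta$ so that $x\sim\mathcal N(0,C)$ and $z_i=\zeta_iv$, where $\zeta_i=\lambda x_i+G_i$ and $v$ is a fixed vector. By (B.1), the factor $z_1^\beta z_2^{\beta'}$ is replaced by
$$
(1-2/n)\,(z^\beta,z^{\beta'})_2(v)\,\zeta_1^{p-2}\zeta_2^{p'-2}.
$$
We add the coefficients of $\lambda^0$ and $\lambda^1$ in the resulting identity.

The terms containing $g_\mu$ contribute nothing. Indeed, $W_2^\nu$ is orthogonal to $1$ and $x_2$ by (A.4). It is symmetric in the indices other than 2, and $\sum_ix_i=0$, so it is also orthogonal to $x_1$. The polynomial $U$ is orthogonal to $1,x_1,x_2$ by (A.2) and parity.

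For the remaining terms, consider the sum of the coefficients of $\lambda^0$ and $\lambda^1$ in
$$
\mathsf E\big(x_1^{j-s}\zeta_1^{p-2}\,x_2^{k-s'}\zeta_2^{p'-2}\big).
$$
It is a positive combination of products $\gamma_{l,m}\gamma_{l',m'}$ with $l+l'$ and $m+m'$ odd. Each such product is nonpositive by Lemma 6(b). If $s+s'$ is even, the coefficient of $\lambda^0$ is negative. If $s+s'$ is odd, one of $p,p'$ is at least three, and the coefficient of $\lambda^1$ is negative.

We conclude that, for each prescribed value of $\mu+\nu$,
$$
\sum_{\mu,\nu}c_{\mu\nu}\,A_\mu A_\nu\,(z^\beta,z^{\beta'})_2=0, \tag{A.8}
$$
where the constants $c_{\mu\nu}$ are positive and depend on the types only through $(s,p,s',p')$.

**Step 7: the Newton polygon.** First take admissible weights that are all equal. Since $\tau$ is irrational, the number $(s+\tau)/p$ determines $(s,p)$. All initial types therefore share one pair $(s,p)$. Summing (A.8) gives $(A,A)_2=0$ for the form $A=\sum_\mu A_\mu z^\beta$. By Lemma 7, we may change the coordinates $z$ so that $A$ is a multiple of $z_1^p$, where subscripts on $z$ now denote coordinates. Then $\mu_0=(s,(p,0,\dots,0))$ is the only initial type for equal weights.

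We show that the four series vanish on $L=\{x=z_1=0\}$, which has dimension $d-2$. Suppose that one of them does not vanish on some line in $L$. Restrict (A.1) to the span of this line, the $x$-axis and the $z_1$-axis. Steps 3–6 remain valid, now with $z=(z_1,z_2)$. There is a critical type with $\beta$ on each of the two coordinate axes.

Let $\Pi$ be the set of $\theta\in\mathbb R^2$ for which all critical types have excess at least $\tau$. Both coordinates of $\theta$ have positive lower bounds on $\Pi$. Since $s$ is bounded, only finitely many constraints can be active. Thus $\Pi$ is an unbounded convex polygon, and its boundary points are admissible.

As $\tau$ is irrational, distinct types define distinct lines. At an interior point of a side there is therefore exactly one initial type, say with $\beta=(l,m)$. For the coordinate directions,
$$
(z^\beta,z^\beta)_2=-2lm(l+m-1)\,z_1^{2l-2}z_2^{2m-2}.
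$$
So (A.8) forces $lm=0$. Every side is vertical or horizontal, and $\Pi$ is a translated quadrant. One side belongs to $\mu_0=(s,(p,0))$ and the other to a type $\nu_0=(s',(0,p'))$.

Now use the corner $\theta=\big((s+\tau)/p,\ (s'+\tau)/p'\big)$. By irrationality of $\tau$, every type $(s'',(l,m))$ that is initial there satisfies
$$
\frac lp+\frac m{p'}=1,\qquad s''=\frac lp\,s+\frac m{p'}\,s'. \tag{A.9}
$$
Among these types, take the one with the least positive $m$. Its sum with $\mu_0$ is not the sum of any other pair of initial types. Moreover,
$$
(z_1^p,\,z_1^lz_2^m)_2=p(p-1)m(m-1)\,z_1^{p+l-2}z_2^{m-2}.
$$
Hence (A.8) forces $m=1$, and (A.9) shows that $p'$ divides $p$. The same argument from the other end shows that $p$ divides $p'$. So $p=p'$.

For the type with $m=1$, (A.9) now reads $s''=s+(s'-s)/p$. This is an integer, and $0\le s,s'\le p-2$, so $s=s'$. The corner therefore has equal weights, and both $\mu_0$ and $\nu_0$ are initial there. This contradicts the uniqueness of $\mu_0$ and completes the proof. ∎

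### A.2. Proof of Proposition 3

On $\mathbb R^n$, define the seminorm
$$
\rho(x)=\Big\{\frac n{n-1}\sum_i(x_i-\bar x)^2\Big\}^{1/2}.
$$
It equals one at each coordinate vector, so $\rho(x)\le\sum_i|x_i|$.

For a signed measure $\nu$ on $\mathbb R$, let $\|\nu\|=\int e^{|x|}\,\mathrm d|\nu|$, and let $\nu^{\mathrm s}$ be the average of $\nu$ and its reflection. Write $\mathrm D_x$ for the unit mass at $x$. Let $R(\nu)$ be the symmetrized image of $(\mathrm D_0+\nu)^{\otimes n}$ under $\rho$. Expanding the product gives
$$
R(\nu)=\mathrm D_0+n\nu^{\mathrm s}+N(\nu),
$$
where $N(\nu)$ collects the terms with at least two factors $\nu$. The bound on $\rho$ shows that, on the unit ball,
$$
\|N(\nu)-N(\nu')\|\le c_n\max(\|\nu\|,\|\nu'\|)\,\|\nu-\nu'\|,\qquad N(0)=0 .
$$

For a symmetric signed measure $\eta$ with Jordan decomposition $\eta^+-\eta^-$, put
$$
\nu=\tfrac\varepsilon2(\mathrm D_1+\mathrm D_{-1})+\eta^+,\qquad \nu'=\varepsilon\mathrm D_1+\eta^- .
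$$
The equation $R(\nu)=R(\nu')$ becomes $\eta=\{N(\nu')-N(\nu)\}/n$. The maps $\eta\mapsto\eta^\pm$ are 1-Lipschitz. For small $\varepsilon$, the right-hand side is thus a contraction of the ball $\|\eta\|\le\varepsilon$ of symmetric measures, and it has a fixed point.

At the fixed point, the positive measures $\mathrm D_0+\nu$ and $\mathrm D_0+\nu'$ have equal mass, because $R(\nu)=R(\nu')$. Normalizing them gives laws $P_1$ and $P_1'$ with the same $\mathcal L_n$. Each has an atom of mass greater than $1/2$ at the origin, and only $P_1$ is symmetric about the origin. So they are inequivalent.

Finally, append $d-1$ independent standard normal coordinates. Then $\mathfrak S$ is the Gram matrix of $d$ independent residual vectors in $\mathbf 1^\perp$, of which the last $d-1$ are spherically distributed. Its law depends on the first vector only through the law of that vector's length. This proves the assertion for every $d$. ∎

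### A.3. Proof of Theorem 4

A linear transformation reduces the problem to $\Sigma=I_d$. Sufficiency follows from the last paragraph of Section A.2.

For necessity, let $P$ be standard normal, and let $P'$ be a centered non-normal law with $\mathcal L_n(P')=\mathcal L_n(P)$. Since $\operatorname{tr}\mathfrak S$ has an exponential moment, so does $P'$. Hence $P'$ is determinate.

By Steps 2 and 5 of Section A.1, we are in the line case and there are no critical types. Choose the coordinates $(x,z)$ orthonormal, and let $(\xi,Z)$ be the corresponding components of a vector with law $P'$. Since $K=0$, the odd and even parts of $K'$ are $o=2\sigma$ and $\eta=-2h$. The absence of critical types gives
$$
o=cx^j+O(x^{j+1}),\qquad \eta=O(x^{2j}),\qquad c\ne0,
$$
where $O(x^m)$ denotes a series divisible by $x^m$. In particular, $Z$ is standard normal.

Fix a unit vector $w$, put $Y=w^\top Z$, and restrict the series to the plane $z=yw$. By Step 1,
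$$
\langle e^{\hat\eta}\cosh\hat o-1\rangle=0. \tag{A.10}
$$
Let $l\in(j,\infty]$ be the least degree in $x$ of a monomial of $o$ that involves $y$.

Every monomial of $\eta$ that involves $y$ has degree at least $j+l$ in $x$. Otherwise, take one of least degree in $x$. It is the only contribution to its multidegree in (A.10), contrary to Lemma 6(b).

Suppose that $l<\infty$, and let $c_p$ be the coefficient of $x^ly^p$ in $o$. In multidegree $(j+l,p)$, with $p\ge1$, equation (A.10) reads
$$
\big\langle b_p\,\widehat{x^{j+l}y^p}+c\,c_p\,\widehat{x^j}\;\widehat{x^ly^p}\big\rangle=0
$$
for some constant $b_p$. For $p\ge2$ we have $(x^j,x^ly^p)_2\ne0$, so (B.2) forces $c_p=0$. Hence $c_1\ne0$, and $l$ is even because $o$ is odd.

The moment generating series of $(\xi,Y)$ is $\exp(x^2/2+y^2/2+K')$. Its coefficient of $x^l$ gives
$$
\mathsf E\big(\xi^le^{yY}\big)=e^{y^2/2}\big(\mathsf E\,\xi^l+l!\,c_1y\big).
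$$
Both sides are entire in $y$, so this holds for every real $y$. The left-hand side is nonnegative, while the right-hand side changes sign. This contradiction shows that $l=\infty$.

Thus $K'$ does not depend on $y$, for any $w$. The vector $(\xi,Z)$ has the moments of the product of its two marginals, and determinacy gives independence. The first diagonal entry of $\mathfrak S$ gives the chi-square property of $\xi$. ∎

### A.4. Proof of Theorem 5

*(i)* Truncate $K$ and $K'$ at degree $2r$. Then (A.1) holds in degrees at most $2r$. With $j\le k$ as in Step 2, we have $j=3$, because $\kappa_3=\sigma_3+\delta_3\ne0$.

If $j+k\le2r$, Step 2 shows that $\kappa_3$ depends on at most two linear forms, contrary to the rank assumption. Hence $k\ge2r-1$. Step 2 then shows that $h$ vanishes up to degree $2r$. So $K$ and $K'$ agree up to degree $2r-2$.

*(ii)* Suppose that $P'$ is an inequivalent competitor. Again $j=3$, and $k$ is finite. We show that for each $k$, the form $\kappa_5$ lies in a proper algebraic subset of the six-dimensional space of complex quintics. The real points of a countable union of such sets have Lebesgue measure zero.

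All identities involved are polynomial, so we may use complex coordinates in which $\kappa_3=x^3+y^3$. In degree $k+5$, (A.1) reads
$$
\langle\hat h_{k+5}+\hat\sigma_3\hat\delta_{k+2}+\hat\sigma_5\hat\delta_k\rangle=0. \tag{A.11}
$$

*The case $k\ge7$.* Here $\sigma_3=\kappa_3$ and $\sigma_5=\kappa_5$. The relation $(\kappa_3,\delta_k)_2=0$ is $(x\partial_y^2+y\partial_x^2)\delta_k=0$. A solution is determined by its coefficients of $x^k$ and $x^{k-1}y$. Up to scale, the possible forms $\delta_k$ thus make up a family of dimension at most one.

Applying $\Omega^2$ to (A.11) gives $(\kappa_5,\delta_k)_4=0$. For fixed $\delta_k\ne0$, this imposes at least two independent linear conditions on $\kappa_5$. To see this, use coordinates with $\delta_k(0,1)\ne0$. Then $(x^5,\delta_k)_4$ is a nonzero multiple of $x$, whereas $(x^4y,\delta_k)_4$ is not divisible by $x$. So the possible $\kappa_5$ lie in an algebraic set of dimension at most $4+1=5$.

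*The cases $k=3$ and $k=5$.* Applying $\Omega$ in degrees six and eight gives
$$
(\kappa_3',\kappa_3')_2=(\kappa_3,\kappa_3)_2,\qquad(\kappa_3',\kappa_5')_2=(\kappa_3,\kappa_5)_2 .
$$
Write $\kappa_3'=\sum_i\binom3ib_ix^{3-i}y^i$. The first identity says
$$
b_0b_2=b_1^2,\qquad b_1b_3=b_2^2,\qquad b_0b_3-b_1b_2=1 .
$$
Multiplying the last equation by $b_1$ and by $b_2$ gives $b_1=b_2=0$. Hence $\kappa_3'=\lambda x^3+\lambda^{-1}y^3$. We have $\lambda=1$ if $k=5$, and $\lambda^2\ne1$ if $k=3$.

Write $\kappa_5=\sum_i\binom5ia_ix^{5-i}y^i$, and similarly for $\kappa_5'$. The second identity says that, for some $u\in\mathbb C$,
$$
\begin{aligned}
a_0'&=\lambda\{a_0+3(1-\lambda^2)a_3\}, & a_1'&=\lambda(a_1+u), & a_2'&=a_2/\lambda,\\
a_5'&=\{a_5+3(1-\lambda^{-2})a_2\}/\lambda, & a_4'&=(a_4-u)/\lambda, & a_3'&=\lambda a_3 .
\end{aligned}
$$
Up to a common factor, the coefficients of $(\kappa_5,\kappa_5)_4$ are
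$$
I(a)=\big(a_0a_4-4a_1a_3+3a_2^2,\ \ a_0a_5-3a_1a_4+2a_2a_3,\ \ a_1a_5-4a_2a_4+3a_3^2\big).
$$

If $k=5$, then $u\ne0$. Applying $\Omega^2$ to (A.11) gives $I(a')=I(a)$, and the first component forces $a_0=0$.

If $k=3$, apply $\Omega^2$ to the degree-ten part of (A.1). Only $\hat\sigma_5\hat\delta_5$ and $\hat\kappa_4U$ can contribute, so
$$
I(a')-I(a)=\Lambda(\lambda), \tag{A.12}
$$
where $\Lambda$ is a vector of Laurent polynomials determined by $\kappa_4$ and $n$. For fixed $\lambda$, the left-hand side consists of three quadratic forms in $(a,u)\in\mathbb C^7$. Restrict them to the three-dimensional subspace
$$
a_1=a_4=0,\qquad a_0=-(3+\lambda^2)a_3,\qquad a_5=-(3+\lambda^{-2})a_2 .
$$
The first and third become $3(\lambda^{-2}-1)a_2^2$ and $3(\lambda^2-1)a_3^2$. Where these vanish, the second equals $3u^2$.

The cone of common zeros thus meets this subspace only at the origin, so it has dimension at most four. The points at infinity of the solution set of (A.12) come from that cone. Hence the solution set also has dimension at most four. Letting $\lambda$ vary and projecting onto $a$ gives a set of dimension at most five. ∎

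## Appendix B. Technical lemmas

For $G\sim\mathcal N(0,C)$, put $\gamma_{a,b}=\mathsf E(G_1^aG_2^b)$. Let $D_M$ denote differentiation with respect to $\Theta$ in the direction $M$, and let $\partial_{i,u}$ denote differentiation with respect to $t_i$ in the direction $u$. Given two *directions* $u,w\in\mathbb R^d$, define
$$
\Omega=4D_{uu^\top}D_{ww^\top}-D_{uw^\top+wu^\top}^2,\qquad \omega=\partial_{1,u}\partial_{2,w}-\partial_{1,w}\partial_{2,u}.
$$
The transvectant $(f_1,f_2)_m(v)$ is the value of $\omega^m\{f_1(t_1)f_2(t_2)\}$ at $t_1=t_2=v$. In particular,
$$
(f_1,f_2)_2=\partial_u^2f_1\,\partial_w^2f_2-2\,\partial_u\partial_wf_1\,\partial_u\partial_wf_2+\partial_w^2f_1\,\partial_u^2f_2 .
$$

The first lemma collects the properties of the bracket. The factor $1-2/n$ in part (c) is where $n\ge3$ enters.

**Lemma 6.**

*(a) If $\langle F\rangle=0$ and $R$ is a formal series in the entries of $\sum_it_it_i^\top$, then $\langle RF\rangle=0$.*

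*(b) The constant $\gamma_{a,b}$ is positive if $a,b$ are even, negative if $a,b$ are odd, and zero otherwise. If $f$ is even and $\langle\hat f\rangle=0$, then $f=0$.*

*(c) If $\partial_{i,u}F=\partial_{i,w}F=0$ for all $i\ge3$, then*
$$
\Omega\langle F\rangle=(1-2/n)\langle\omega^2F\rangle. \tag{B.1}
$$
*In particular, $\Omega\langle\hat f\rangle=0$. For forms $f_1,f_2$ of degrees $a,b$ and for $q\ge1$,*
$$
\Omega^q\langle\hat f_1\hat f_2\rangle\big|_{\Theta=vv^\top}=n(n-1)(1-2/n)^q\,\gamma_{a-2q,\,b-2q}\,(f_1,f_2)_{2q}(v), \tag{B.2}
$$
*where the right-hand side is zero if $2q>\min(a,b)$.*

*Proof.* (a) It suffices to treat a form $F$. Let $\Theta$ be positive definite and let $M$ be a small symmetric matrix. Weighting the Gaussian law by $\exp(\sum_it_i^\top Mt_i/2)$ replaces $\Theta$ by $(\Theta^{-1}-M)^{-1}$, up to a normalizing constant. The weighted mean of $F$ is therefore zero. Differentiate repeatedly at $M=0$.

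(b) In Wick's formula for $\gamma_{a,b}$, the number of pairs joining $G_1$ to $G_2$ has the parity of $a$, and $C_{12}<0$. This gives the signs. For a form $f$ of even degree $a$, the bracket $\langle\hat f\rangle$ equals $n\gamma_{a,0}f(v)$ at $\Theta=vv^\top$.

(c) We have
$$
\langle F\rangle=\Big\{\exp\Big(\tfrac12\sum_{i,l}C_{il}\nabla_i^\top\Theta\nabla_l\Big)F\Big\}(0).
$$
With $\mathbf p=(\partial_{i,u})_i$ and $\mathbf q=(\partial_{i,w})_i$, the operator $\Omega$ therefore acts inside the bracket as
$$
(\mathbf p^\top C\mathbf p)(\mathbf q^\top C\mathbf q)-(\mathbf p^\top C\mathbf q)^2 .
$$
When only the indices 1 and 2 contribute, this equals $(C_{11}C_{22}-C_{12}^2)\,\omega^2=(1-2/n)\,\omega^2$. This proves (B.1). To obtain (B.2), apply (B.1) repeatedly to the $n(n-1)$ terms with distinct indices and put $T_i=G_iv$. ∎

The second lemma describes the pairs of forms whose second transvectant vanishes. Its proof uses the linear algebra behind the Beez–Killing theorem and a special case of the Hesse–Gordan–Noether theory of vanishing Hessians [6, 7]. We prove both facts.

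**Lemma 7.** *Let $f_1,f_2$ be nonzero real forms of degrees at least two, and suppose that $(f_1,f_2)_2=0$ for all directions. Then one of the following holds:*

*(i) both forms are multiples of powers of one linear form;*

*(ii) both depend only on the same two linear forms, and at least one has a Hessian of generic rank two.*

*If $f_1$ is a multiple of $f_2$, then (i) holds.*

*Proof.* First let $f$ have degree $a$ and satisfy $(f,f)_2=0$ for all directions. This means that its Hessian has rank at most one. At a point $v$, take $u=v$. Euler's identity gives $af\,\partial_w^2f=(a-1)(\partial_wf)^2$. Hence $|f|^{1/a}$ has zero Hessian wherever $f\ne0$, and $f$ is a multiple of a power of a linear form. This proves the last assertion.

In general, let $A$ and $B$ be the Hessians of $f_1$ and $f_2$ at a generic point. Both are nonzero, and
$$
A(u,u)B(w,w)-2A(u,w)B(u,w)+A(w,w)B(u,u)=0. \tag{B.3}
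$$
Suppose that $A$ has rank at least three. Any $u_1$ with $A(u_1,u_1)\ne0$ extends to an $A$-orthogonal triple of such vectors. By (B.3), the three ratios $B(u_i,u_i)/A(u_i,u_i)$ have pairwise sums zero, so they all vanish. This gives $B=0$, a contradiction. Hence both Hessians have rank at most two.

Next we show that a form $f$ with Hessian rank at most two depends on at most two linear forms. The space $\{w:\partial_wf=0\}$ is defined by real linear equations, so we may work over $\mathbb C$. Every restriction of $f$ to three variables has zero Hessian determinant. The same is true of the lowest-weight part of such a restriction, for any weights.

Suppose that $f$ has a nonlinear irreducible factor $\phi$, of multiplicity $m$. Its zero set is not a hyperplane. It therefore has a smooth point $v_1$, lying on no other component, and a tangent vector $v_3$ with $\partial_{v_3}^2\phi(v_1)\ne0$. Let $v_2$ be a nontangent vector. Restrict $f$ to $xv_1+yv_2+zv_3$, and give $(x,y,z)$ the weights $(0,2,1)$. The lowest-weight part is
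$$
c\,x^l(\alpha xy+\beta z^2)^m,\qquad c\alpha\beta\ne0 .
$$
Its Hessian at $(1,1,0)$ is block diagonal and nonsingular, a contradiction.

So $f$ is a product of linear forms. If three of them were independent, some nonzero restriction to three variables would be divisible by $xyz$. Generic weights would then select a monomial divisible by $xyz$, and such a monomial has nonzero Hessian determinant. Hence $f$ depends on at most two linear forms.

If both Hessians have generic rank one, then $f_1$ and $f_2$ are multiples of powers of linear forms, and (B.3) makes these linear forms proportional. This is (i).

Otherwise, say $A$ has rank two. Its kernel $N$ does not depend on the generic point. In (B.3), replace $w$ by $u'+\lambda w$ with $w\in N$. The coefficient of $\lambda$ gives
$$
A(u,u)B(u',w)=A(u,u')B(u,w).
$$
For generic $u'$, choose $u$ with $A(u,u')=0$ and $A(u,u)\ne0$. It follows that $Bw=0$, and hence $\partial_wf_2=0$ for all $w\in N$. This is (ii). ∎

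The last lemma shows that the leading discrepancy interacts with non-normal even cumulants.

**Lemma 8.** *Let $d=1$, let $j,k\ge3$ be odd, and let $U=\alpha\,\widehat{x^{j+k}}+\widehat{x^j}\,\widehat{x^k}$ satisfy $\langle U\rangle=0$. Then $\langle\widehat{x^4}\,U\rangle\ne0$ if $n\ge4$, and $\langle\widehat{x^6}\,U\rangle\ne0$ if $n=3$.*

*Proof.* Take $\Theta=1$. Put $m=4$ if $n\ge4$ and $m=6$ if $n=3$, and suppose that $\langle\widehat{x^m}\,U\rangle=0$.

On the hyperplane $\sum_ix_i=0$, the even symmetric polynomials of degree at most $m$ are spanned by $\widehat{x^m}$ and the powers of $\widehat{x^2}$. For $n=3$, this uses
$$
\widehat{x^6}=\tfrac14\big(\widehat{x^2}\big)^3+\tfrac13\big(\widehat{x^3}\big)^2 .
$$
By Lemma 6(a), $U$ is orthogonal to all these polynomials.

Let $B$ be a symmetric form of degree $m$ on $\mathbb R^n$ that is invariant under translation along $\mathbf 1$, so that $B(\partial)=B(C\partial)$. Gaussian integration by parts gives
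$$
\langle B(\partial)U\rangle=\langle U\cdot B(x-C\partial)1\rangle=0, \tag{B.4}
$$
because $B(x-C\partial)1$ is even, symmetric and of degree at most $m$.

For $n\ge4$, take $B(a)=\sum(a_i-a_l)^2(a_p-a_q)^2$, summed over distinct indices. Then $B(a_1,a_2,0,\dots,0)$ is a positive multiple of $a_1^2a_2^2$. Thus $\langle B(\partial)U\rangle$ is a positive multiple of $\gamma_{j-2,k-2}<0$, contrary to (B.4).

For $n=3$, take $B(a)=\prod_{i<l}(a_i-a_l)^2$, so that $B(a_1,a_2,0)=a_1^2a_2^2(a_1-a_2)^2$. Then $\langle B(\partial)U\rangle$ is a positive multiple of
$$
\big\langle(\partial_1-\partial_2)^2\,x_1^{j-2}x_2^{k-2}\big\rangle .
$$
By Lemma 6(b), the two pure derivatives give nonpositive contributions and the mixed derivative gives a negative one. This again contradicts (B.4). ∎
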